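# A SHORT CONVERGENCE PROOF FOR A MODIFIED NEWTON METHOD FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified Newton method of Dussault and Marcotte treats a monotone, continuously differentiable variational inequality on a compact polyhedron by solving linear programs. We give a short proof of its convergence theorem by reading each linear program as a zero-sum game. One minimax inequality shows that the gap function decreases to zero and, under strong monotonicity and strict complementarity, that the linear programs eventually select the optimal face. Under these two assumptions the active constraints are identified in finitely many iterations and convergence is superlinear. It is quadratic if, in addition, the Jacobian satisfies a Lipschitz estimate at the solution. The original statement leaves such a condition implicit, and an example shows that it cannot be omitted.

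**Keywords:** variational inequalities, gap function, Newton's method, minimax theorem.

## RÉSUMÉ

Nous donnons une preuve courte de la convergence de la méthode de Newton modifiée de Dussault et Marcotte, pour une inéquation variationnelle monotone de classe $C^1$ sur un polyèdre compact. Chaque programme linéaire y est interprété comme un jeu à somme nulle. En cas de forte monotonie et de stricte complémentarité, nous obtenons l'identification finie des contraintes actives et une convergence superlinéaire. Celle-ci devient quadratique si le jacobien vérifie une estimation de Lipschitz à la solution.

## 0. INTRODUCTION

This paper concerns the convergence of an algorithm proposed by Dussault and Marcotte [5] for monotone variational inequalities on a compact polyhedron.

Newton's method for such problems is a local method (Josephy [7]). It can be made global by a line search on the gap function (Marcotte and Dussault [10]) or on a regularized gap function (Taji, Fukushima and Ibaraki [13]). Both schemes solve an affine variational inequality at each iteration. The algorithm of [5], developed further in [11], needs only a linear program to find its direction.

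The analysis in [5] draws on several theories. The global part uses bounds on the multipliers, directional derivatives of the gap function and Zangwill's convergence theorem. The local part matches the solution of the linear program with the Newton iterate and invokes Josephy's theorem. It then justifies the unit stepsize by a three-case estimate that relies on a contracting projection map. Our comparisons refer to this analysis; we have not had access to the text of [11].

We work instead with a game in which both players choose a feasible point. Letting one player copy the other shows that the value of the game is nonpositive, which gives global convergence. Under strong monotonicity, the same inequality keeps the opponent's optimal strategy near the current iterate, and strict complementarity then gives the optimal face. The rate and the unit stepsize are two instances of one further estimate. Beyond calculus and elementary facts on polytopes, we use only linear programming duality and the minimax theorem for matrix games.

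Several ingredients are known:

- The dual expression for the gap function and its linear growth appear in [5]. That monotonicity provides descent directions for this function is due to Marcotte [9].
- Linearizing under a maximum goes back to Osborne and Watson [12], and Proposition 3 is an estimate of Frank–Wolfe type (see Vladarean et al. [14] for composite objectives).
- Proposition 6 follows the strong uniqueness argument of Cromme [4], Jittorntrum and Osborne [6] and Womersley [15]; see also Burke and Ferris [2].
- Linear growth at the minimum of a linear program (Mangasarian and Meyer [8]) and the stability of its optimal face (compare Burke and Moré [3]) are classical. So is the device of evaluating a minimax on the diagonal.

We prove what we need of these facts. Our contribution is to derive the whole theorem from inequality (8) and from one test point, chosen in Proposition 5.

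## 1. Problem definition

Let $\Phi=\{x\in\mathbb R^n : Bx\le b\}$ be nonempty and compact, with diameter $D$. Let $F:\Phi\to\mathbb R^n$ be continuously differentiable, and let $J(x)$ be the matrix with rows $\nabla F_i(x)^T$, written $F'^T(x)$ in [5]. Norms are Euclidean. A point $x\in\Phi$ is a *solution* if

$$(x-w)^TF(x)\le 0\qquad\text{for all } w\in\Phi. \tag{1}$$

**Definition 1.** $F$ is *monotone* if, for some $\alpha\ge0$,

$$(x-y)^T(F(x)-F(y))\ge\alpha\|x-y\|^2\qquad\text{for all }x,y\in\Phi.$$

It is *strongly monotone* if this holds with $\alpha>0$.

We assume throughout that $F$ is monotone. Applying the definition to $x$ and $x+t(y-x)$, dividing by $t^2$ and letting $t\downarrow0$ gives

$$(y-x)^TJ(x)(y-x)\ge\alpha\|y-x\|^2\qquad\text{for all }x,y\in\Phi. \tag{2}$$

**Definition 2.** The *gap function* (Auslender [1]) is

$$g(x)=\max_{w\in\Phi}\varphi_w(x),\qquad\text{where }\ \varphi_w(x)=(x-w)^TF(x).$$

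It is nonnegative on $\Phi$ and vanishes exactly at the solutions. The gradient

$$\nabla\varphi_w(x)=F(x)+J(x)^T(x-w) \tag{3}$$

is continuous in $(x,w)$ on $\Phi\times\Phi$. Its norm is therefore bounded by some $K$, and $g$ is $K$-Lipschitz.

**Definition 3.** Suppose that (1) has a unique solution $x^*$. Let $T$ be the smallest face of $\Phi$ containing $x^*$. It consists of the points of $\Phi$ at which every constraint active at $x^*$ is active. *Strict complementarity* means that

$$(y-x^*)^TF(x^*)>0\qquad\text{for all } y\in\Phi\setminus T.$$

This is the definition of [5]. It does not require unique multipliers.

## 2. A minimax formulation

For $x\in\Phi$, linearize each $\varphi_w$ at $x$:

$$\begin{aligned}L_x(y,w)&=\varphi_w(x)+\nabla\varphi_w(x)^T(y-x)\\&=(y-w)^TF(x)+(x-w)^TJ(x)(y-x).\end{aligned}\tag{4}$$

Set

$$g_x(y)=\max_{w\in\Phi}L_x(y,w).$$

Since $L_x$ is affine in each argument, the maximum may be taken over the vertices of $\Phi$. Thus $g_x$ is a maximum of finitely many affine functions, and $g_x(x)=g(x)$.

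To measure the linearization error, put

$$\omega_x(t)=\max\{\|\nabla\varphi_w(u)-\nabla\varphi_w(x)\| : u,w\in\Phi,\ \|u-x\|\le t\},\qquad \omega(t)=\sup_{x\in\Phi}\omega_x(t).$$

These functions are nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$ by uniform continuity. The mean value theorem gives

$$|\varphi_w(y)-L_x(y,w)|\le\omega_x(\|y-x\|)\,\|y-x\|\qquad\text{for all }x,y,w\in\Phi. \tag{5}$$

The direction-finding problem of [5] is the linear program

$$\begin{aligned}\min_{y\in\Phi,\ \mu\ge0}\quad&y^T[F(x)+J(x)^Tx]+b^T\mu\\ \text{s.t.}\quad&F(x)+J(x)(y-x)+B^T\mu=0.\end{aligned}\tag{6}$$

**Proposition 1.** *Problem (6) has optimal solutions, and their $y$-components are exactly the minimizers of $g_x$ on $\Phi$.*

*Proof.* Fix $y\in\Phi$ and let $q=F(x)+J(x)(y-x)$. As $\Phi$ is nonempty and compact, linear programming duality gives

$$\min\{b^T\mu : q+B^T\mu=0,\ \mu\ge0\}=\max_{w\in\Phi}\,(-w^Tq),$$

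and the minimum is attained. By (4), the least objective value in (6) for this $y$ is $g_x(y)+x^TJ(x)x$. The second term does not depend on $y$, and $g_x$ attains its minimum on $\Phi$. ∎

We use von Neumann's minimax theorem in this form: if $L$ is affine in each argument on $\Phi\times\Phi$, then

$$\min_{y\in\Phi}\max_{w\in\Phi}L(y,w)=\max_{w\in\Phi}\min_{y\in\Phi}L(y,w).$$

This is the theorem for the matrix game whose pure strategies are the vertices of $\Phi$.

**Proposition 2.** *Let $y$ minimize $g_x$ on $\Phi$. Then $g_x(y)\le0$, and there is a point $z\in\Phi$ such that:*

1. *$\alpha\|z-x\|^2\le g(x)$;*
2. *$y$ minimizes the linear function $u\mapsto u^T\nabla\varphi_z(x)$ on $\Phi$.*

*Proof.* By the minimax theorem there is $z\in\Phi$ with

$$L_x(y,w)\le g_x(y)\le L_x(u,z)\qquad\text{for all }u,w\in\Phi. \tag{7}$$

Take $w=x$ and $u=z$. Using (4) and (2), we get

$$-g(x)\le(y-x)^TF(x)\le g_x(y)\le-(z-x)^TJ(x)(z-x)\le-\alpha\|z-x\|^2. \tag{8}$$

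This proves $g_x(y)\le0$ and assertion 1. Taking $w=z$ in (7) shows that $y$ minimizes $L_x(\cdot,z)$, which is assertion 2. ∎

## 3. The linear approximation algorithm

In our notation, the algorithm of [5] reads as follows.

**Algorithm A.** Choose $x_0\in\Phi$. For $k=0,1,\dots$:

1. DIRECTION. Let $y_k=LA(x_k)$, where $LA(x)$ denotes the $y$-component of an optimal solution of (6).
2. STEPSIZE. If $g(y_k)\le\frac12g(x_k)$, set $\theta_k=1$. Otherwise let $\theta_k$ minimize $g(x_k+\theta(y_k-x_k))$ over $\theta\in[0,1]$.
3. UPDATE. Set $x_{k+1}=x_k+\theta_k(y_k-x_k)$.

Two comments relate this to the original description.

1. In [5] the solution of (6) is required to be extremal. Our statements hold for every optimal solution, with neighborhoods and constants independent of the choice.
2. We omit the stopping test. We also omit the multiplier vector updated in [5], since it enters neither (6) nor the stepsize rule.

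## 4. Convergence analysis

We begin with the global result, for which monotonicity suffices.

**Proposition 3.** *For every sequence generated by Algorithm A, $g(x_k)\to0$, and $g(x_{k+1})<g(x_k)$ whenever $g(x_k)>0$.*

*Proof.* Let $0<\theta\le\frac12$ and $u=x_k+\theta(y_k-x_k)$. Since $g_{x_k}$ is convex and $g_{x_k}(y_k)\le0$, we have $g_{x_k}(u)\le(1-\theta)g(x_k)$. By (5), $g(u)\le g_{x_k}(u)+\theta D\,\omega(\theta D)$. Step 2 ensures that $g(x_{k+1})\le g(u)$ or $g(x_{k+1})\le\frac12g(x_k)$. In both cases

$$g(x_{k+1})\le g(x_k)-\theta\,[\,g(x_k)-D\,\omega(\theta D)\,]. \tag{9}$$

If $g(x_k)>0$, the bracket is positive for small $\theta$, so the decrease is strict.

Letting $\theta\downarrow0$ in (9) shows that $g(x_k)$ is always nonincreasing, so it has a limit $\gamma\ge0$. Letting $k\to\infty$ with $\theta$ fixed gives $\gamma\le D\,\omega(\theta D)$. As $\theta$ is arbitrarily small, $\gamma=0$. ∎

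In particular, a solution $x^*$ exists, by compactness. If $F$ is strongly monotone it is unique, because

$$\alpha\|x-x^*\|^2\le(x-x^*)^T(F(x)-F(x^*))\le(x-x^*)^TF(x)\le g(x)\qquad\text{for all }x\in\Phi. \tag{10}$$

*In Propositions 4–6 we assume strong monotonicity and strict complementarity.*

**Proposition 4.** *If $x\in\Phi$ is close enough to $x^*$, then $LA(x)\in T$.*

*Proof.* Each of the finitely many vertices $v$ of $\Phi$ outside $T$ satisfies $(v-x^*)^Tq>0$ for $q=F(x^*)$, hence for all $q$ near $F(x^*)$. For such $q$, none of these vertices minimizes $u^Tq$ on $\Phi$. Every minimizer is a convex combination of minimizing vertices, and so lies in $T$.

As $x\to x^*$ we have $g(x)\to0$, so the point $z$ of Proposition 2 satisfies $z-x\to0$. By (3), $q=\nabla\varphi_z(x)$ tends to $F(x^*)$. Since $LA(x)$ minimizes $u^Tq$, it lies in $T$. ∎

**Proposition 5.** *There is $c>0$ such that $g_{x^*}(y)\ge c\|y-x^*\|$ for all $y\in\Phi$.*

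*Proof.* Let $y\in\Phi$ with $y\ne x^*$. If $s\ge0$ and $w=x^*-s(y-x^*)$ belongs to $\Phi$, then (4) and (2) give

$$g_{x^*}(y)\ge L_{x^*}(y,w)\ge(1+s)(y-x^*)^TF(x^*)+s\alpha\|y-x^*\|^2.$$

Both terms on the right are nonnegative. If $y\notin T$, take $s=0$; the first term is then positive. If $y\in T$, a small $s>0$ is allowed, because the constraints active at $x^*$ remain equalities at $w$ and the others have slack; the second term is then positive. Hence $g_{x^*}$ is positive on $\Phi$ except at $x^*$, where it vanishes.

Now consider the polytope

$$P=\{(y,t) : y\in\Phi,\ g_{x^*}(y)\le t\le\textstyle\max_\Phi g_{x^*}\}.$$

Each of its finitely many vertices has $t>0$ or equals $(x^*,0)$. So for some $c>0$ the inequality $c\|y-x^*\|\le t$ holds at every vertex. By convexity it holds on all of $P$. ∎

**Proposition 6.** *If $x\in\Phi$ and $r=\|x-x^*\|$ is small enough, then*

$$\|LA(x)-x^*\|\le\frac4c\,\omega_{x^*}(r)\,r\qquad\text{and}\qquad g(LA(x))\le\tfrac12g(x).$$

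*Proof.* Write $\varepsilon=\omega_{x^*}(r)$, and take $r$ so small that $2\varepsilon\le c$ and $16K\varepsilon\le c^2$. For each $w\in\Phi$, the affine function $L_{x^*}(\cdot,w)-L_x(\cdot,w)$ has a gradient of norm at most $\varepsilon$. By (5), its value at $x$ is at most $\varepsilon r$. Therefore

$$c\|y-x^*\|\le g_{x^*}(y)\le g_x(y)+\varepsilon\,(r+\|y-x\|)\qquad\text{for all }y\in\Phi. \tag{11}$$

For $y=LA(x)$ we have $g_x(y)\le0$ and $\|y-x\|\le\|y-x^*\|+r$. Thus $(c-\varepsilon)\|y-x^*\|\le2\varepsilon r$, which gives the first inequality.

For $y=x$, (11) gives $cr\le2g(x)$. Consequently

$$g(LA(x))\le K\|LA(x)-x^*\|\le\frac{4K\varepsilon r}{c}\le\frac{8K\varepsilon}{c^2}\,g(x)\le\tfrac12g(x).\qquad∎$$

We can now state the convergence theorem.

**Theorem.** *Let $F$ be monotone and continuously differentiable on the nonempty compact polyhedron $\Phi$, and let $\{x_k\}$ be generated by Algorithm A.*

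1. *We have $g(x_k)\to0$, and $g(x_{k+1})<g(x_k)$ unless $x_k$ is a solution.*

2. *Suppose also that $F$ is strongly monotone and that strict complementarity holds at the solution $x^*$. Then $x_k\to x^*$ superlinearly. For all large $k$, the stepsize is one and the constraints active at $x_k$ are exactly those active at $x^*$.*

3. *Suppose, in addition to the hypotheses of part 2, that for some $\Lambda$*

$$\|J(x)-J(x^*)\|\le\Lambda\|x-x^*\|\qquad\text{for all }x\in\Phi\text{ near }x^*. \tag{12}$$

*Then there is a constant $C$ such that $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$ for all large $k$.*

*Proof.* Part 1 is Proposition 3.

In part 2, (10) shows that $r_k=\|x_k-x^*\|$ tends to zero. For large $k$, Proposition 6 gives $\theta_k=1$, so that $x_{k+1}=LA(x_k)$, and

$$r_{k+1}\le\frac4c\,\omega_{x^*}(r_k)\,r_k. \tag{13}$$

Convergence is therefore superlinear. By Proposition 4, $x_{k+1}\in T$ for large $k$, so every constraint active at $x^*$ is active at $x_{k+1}$. The other constraints are eventually inactive, since $x_k\to x^*$.

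For part 3, (3) yields

$$\nabla\varphi_w(x)-\nabla\varphi_w(x^*)=F(x)-F(x^*)+J(x^*)^T(x-x^*)+(J(x)-J(x^*))^T(x-w).$$

With $M=\max_\Phi\|J\|$, this gives $\omega_{x^*}(r)\le(2M+\Lambda D)\,r$ for small $r$. By (13) we may take $C=4(2M+\Lambda D)/c$. ∎

**Remarks.**

1. *Newton's method.* The proof makes no use of the Newton iterate, but the local equivalence noted in [5] follows easily under the hypotheses of part 2. Let $y=LA(x)$ and $q=F(x)+J(x)(y-x)$. Taking $u=y$ in (7) shows that $z$ minimizes $w^Tq$ over $w\in\Phi$. As $x\to x^*$, both $y$ and $z$ tend to $x^*$, and $q\to F(x^*)$. By Proposition 4 and its proof, $y$ and $z$ eventually lie in $T$. So does $2z-y$, being close to $x^*$. Comparing $z$ with $y$ and with $2z-y$ gives $y^Tq=z^Tq$. Hence $y$ solves Newton's subproblem:
$$(y-w)^T[F(x)+J(x)(y-x)]\le0\qquad\text{for all }w\in\Phi.$$

2. *Condition (12) cannot be omitted.* The stated smoothness assumption of [5] is continuity of $J$. Its rate, however, is taken from the theory of Newton's method [7], where the quadratic estimate assumes a Lipschitz Jacobian. Condition (12) is weaker than that assumption.

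   With continuity alone, the quadratic claim is false. Take $\Phi=[-1,1]$ and $F(x)=x(1+\sqrt{|x|})$. This mapping is continuously differentiable and strongly monotone. Here $x^*=0$ and $T=\Phi$, so strict complementarity holds. For small $x_0\ne0$, Proposition 6 and Remark 1 give
$$x_{k+1}=x_k-\frac{F(x_k)}{J(x_k)}=\frac{x_k\sqrt{|x_k|}}{2+3\sqrt{|x_k|}}.$$
   Thus $|x_{k+1}|/|x_k|^{3/2}\to\frac12$, and the order of convergence is exactly $3/2$.

3. *Finite termination.* Under the hypotheses of part 2, if $x^*$ is a vertex of $\Phi$, then $T=\{x^*\}$ and $x_k=x^*$ for all large $k$.

## 5. Conclusion

The convergence theorem of Dussault and Marcotte rests on two inequalities. The minimax inequality (8) gives descent for every monotone, continuously differentiable mapping on a compact polyhedron. Under strong monotonicity and strict complementarity it also locates the optimal face. The comparison (11) then gives both the unit stepsize and a superlinear rate, which is quadratic under (12).
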